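# When the matchable nodes cannot be found: a conditional computational threshold for sparse core-junk graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks often share only a core of vertices, the rest being unmatchable junk. We study the core-junk model of Lyzinski and Sussman with white noise junk of density $p=n^{-a}$, in the case where the core has edge correlation $\varrho$, density $p/(1-\varrho)$, and polynomially many shared edges per vertex. Assuming a partite form of the planted dense subgraph conjecture, we find the exact exponent of the core size needed for polynomial-time detection, whenever $\varrho$ is bounded away from 1. For constant $\varrho$ and $0<a<2/3$, the threshold is $n^{1/2+a/4}$, and it is attained by counting the edges of one graph. Under the same conjecture, no polynomial-time algorithm matches a constant fraction of the core below the threshold. Yet exhaustive search matches the whole core from size $n^{a+\epsilon}$, and the core of an aligned pair is easy to identify from size $n^{\max(a,1/2)+\epsilon}$. The usual non-partite conjecture gives hardness for a range of smaller cores, including some that are isomorphic induced subgraphs. The proofs rest on an unconditional reduction that turns one sparse graph into two without learning their alignment. Dense graphs, and cores with the same density as the junk, are not covered.

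## 1 Introduction and Background

Graph matching aims to recover a latent correspondence between the vertices of two networks from their edges alone. In practice, many vertices of one network have no counterpart in the other. The core-junk model of [Lyzinski and Sussman, 2017] describes this situation: edges within a core are correlated across the graphs, and all other edges are independent. That paper gives conditions under which an exact solution of the matching problem aligns the core. It closes by asking for the information and computational limits of the problem, by analogy with planted problems in a single graph.

The information limits are now well understood in several models. For fully overlapping graphs, see [Cullina and Kiyavash, 2016, Wu et al., 2022]. For partial overlap, see [Kazemi et al., 2015, Huang et al., 2024, Huang and Yang, 2026]. When there is no junk, there are also polynomial-time algorithms at constant correlation [Mao et al., 2023, Ding and Li, 2025].

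Evidence for computational hardness comes mainly from low-degree polynomials [Ding et al., 2023, Li, 2025]. The same is true of the planted random subgraph conjecture of [Abram et al., 2023], in which a known random graph is hidden in a larger one; see [Bogdanov et al., 2024]. Reductions, which apply to every efficient algorithm, have been harder to obtain.

One reduction is immediate. Given a planted clique instance, draw a uniformly random graph $A$ and let $B$ agree with $A$ exactly on the edges of the instance. The clique becomes a common induced subgraph, which gives hardness for cores smaller than $\sqrt n$. But this reduction knows the alignment, so it can only prove hardness where the problem is hard with the alignment given. We know of no published reduction that gives hardness at constant correlation in a regime where the aligned problem is easy.

We give such a reduction for sparse graphs, and it is sharp for detection. Suppose that the junk has density $p=n^{-a}$ with $0<a<2/3$, and that the core has $n^\kappa$ vertices, constant correlation $\varrho$ and density $p/(1-\varrho)$. Our results then read as follows.

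| Core exponent | Conclusion |
|---|---|
| $\kappa>a$ | Exhaustive search matches the whole core. |
| $\kappa>\max(a,1/2)$ | Given the alignment, counting common edges identifies the core. |
| $\kappa>1/2+a/4$ | Counting the edges of one graph detects the core. |
| $a<\kappa<1/2+a/4$ | Under Conjecture 5, the core can be neither detected nor matched in polynomial time. |

Thus, under the conjecture, a second correlated graph does not lower the exponent for efficient detection once its vertices are shuffled.

Section 2 states the threshold, also for vanishing correlation, and presents the reduction. Section 3 treats nearly identical cores, where the non-partite conjecture suffices for cores smaller than $\sqrt n$. Section 4 gives the two positive results in the first rows of the table. All proofs are in Appendix A.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $G\vee H$ for the union of two graphs. The law $\mathrm{ER}(n,p)$ includes each edge independently with probability $p$. All parameters are efficiently computable sequences indexed by $n$ and are known to the algorithms, which may be randomized. The *advantage* of a test between two laws is the absolute difference of its acceptance probabilities.

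A *matching* is a set $M\subset[n]\times[n]$ whose elements have distinct first coordinates and distinct second coordinates. Given graphs $A$ and $B$, the *common graph* of $M$ has vertex set $M$ and joins $(i,u)$ to $(j,v)$ when $A_{ij}=B_{uv}=1$. If $W$ is a graph on a matching, then $W^{(1)}$ and $W^{(2)}$ are its copies on the first and second coordinates.

### 1.1 The core-junk model

**Definition 1.** Let $S$ be a uniformly random matching of size $n_c$. Let $W$ be a graph on $S$ that contains each edge independently with probability $\gamma$. Let $U,V\sim \mathrm{ER}(n,p)$ be independent of each other and of $(S,W)$. The model $\mathrm{CJ}(n,n_c,p,\gamma)$ is the law of
$$A=U\vee W^{(1)},\qquad B=V\vee W^{(2)}.$$
The *null model* is the law of $(U,V)$.

The core has density $p_c=p+\gamma-p\gamma$. Two corresponding core edges are both absent with probability $(1-p_c)(1-p)$, so their correlation is
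$$\varrho=1-p/p_c .$$
Up to the labeling of the vertices, this is the white noise model of [Lyzinski and Sussman, 2017, Theorem 5] with constant core density $p_c$ and constant core correlation $\varrho$.

Throughout we take
$$p=n^{-a+o(1)},\qquad \gamma=n^{-s+o(1)},\qquad n_c=n^{\kappa+o(1)}, \tag{1}$$
with fixed $0<a<1$ and $0<s<\kappa<1$. The shared degree $\lambda:=n_c\gamma$ therefore grows as a power of $n$. Every constant correlation in $(0,1)$ corresponds to $s=a$.

**Definition 2.** The model is *hard* if both of the following hold.

i. Every polynomial-time test between $\mathrm{CJ}(n,n_c,p,\gamma)$ and the null model has advantage $o(1)$.

ii. For every fixed $\theta>0$ and every polynomial-time algorithm that outputs a matching $M$, we have $\mathbb P(|M\cap S|\ge\theta n_c)=o(1)$.

In part ii, $M$ may be a full bijection, so the algorithm need not say which vertices are in the core.

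### 1.2 Planted dense subgraphs

**Definition 3.** Let $S$ be a uniformly random $K$-subset of $[N]$, and let $W$ contain each edge within $S$ independently with probability $\gamma$. Let $Z\sim\mathrm{ER}(N,b)$ be independent of these. Then $\mathrm{PDS}(N,K,b,\gamma)$ is the law of $Y=Z\vee W$. In the *partite* version, $[N]$ is divided into $K$ known parts of equal size, and $S$ takes one uniformly random vertex from each part, independently.

Write $K=N^{\sigma+o(1)}$, $b=N^{-\alpha+o(1)}$ and $\gamma=K^{-g+o(1)}$, with $0<\sigma<1$. The two standard efficient tests look for a small dense subgraph and count edges. They fail, respectively, under the two conditions
$$0<\alpha<g<1,\qquad \sigma(2-g)<1-\alpha/2. \tag{2}$$

**Conjecture 4.** Under (2), every polynomial-time test between $\mathrm{PDS}(N,K,b,\gamma)$ and $\mathrm{ER}(N,b)$ has advantage $o(1)$.

**Conjecture 5.** The same holds for the partite version.

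The first condition in (2) is the log-density barrier of [Bhaskara et al., 2010]. The second is the edge-counting barrier, for which reductions from planted clique are known when $\gamma=O(b)$ [Hajek et al., 2015, Brennan et al., 2018]. Low-degree evidence for both is given in [Dhawan et al., 2025].

Partite hypotheses of this kind were developed for planted clique in [Brennan and Bresler, 2020]. We do not know whether Conjecture 4 implies Conjecture 5. The conditioning argument of [Dhawan et al., 2025] does support the two equally, as we verify in Appendix A.5.

**Proposition 6.** Assume (2). In either version of Definition 3, there are $\delta>0$ and an event $\mathcal E$ of probability $1-o(1)$ with the following property. Uniformly over polynomials $f$ of degree at most $N^\delta$ that have mean 0 and variance 1 under $\mathrm{ER}(N,b)$, we have $\mathbb E[f(Y)\mid\mathcal E]=o(1)$.

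## 2 The threshold for detecting the core

Our main theorem covers $s\ge a$, which includes all correlations bounded away from 1.

**Theorem 7.** Assume (1) with $s\ge a$, and let
$$\kappa_*=\frac{1+s}{2}-\frac a4 .$$

i. If $\kappa>\kappa_*$, then thresholding the number of edges of $A$ gives a test with advantage $1-o(1)$.

ii. If $\kappa<\kappa_*$ and Conjecture 5 holds, then the model is hard.

The range $s<\kappa<\kappa_*$ is nonempty exactly when $s<1-a/2$. At constant correlation this means $a<2/3$, and the hard cores can have size $n^{2/3-\epsilon}$ for any $\epsilon>0$.

The key to the proof is a classical correspondence run backwards. Common subgraphs of $A$ and $B$ appear as dense subgraphs of a product graph whose vertices are candidate pairs $(i,u)$ [Levi, 1973]. We treat a given graph $Y$ as part of such a product and construct the two factors.

Fix disjoint *classes* $C_1,\dots,C_m\subset[n]$, each of size $q\geq 2$. The candidate pairs, which we call *cells*, form the set
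$$\Omega=\bigcup_{x=1}^m C_x\times C_x,\qquad N=|\Omega|=mq^2 .$$
For $x\le y$, the *block* $(x,y)$ is the set of unordered vertex pairs with one end in $C_x$ and the other in $C_y$.

**Theorem 8.** Let $\ell=-\log(1-p)$, suppose that $q^2\ell\le1$, and fix an integer $D\ge1$. Put
$$\nu=\frac{\ell^2}{2D^2},\qquad b=1-e^{-\nu}.$$
Let $Z\sim\mathrm{ER}(N,b)$ have vertex set $\Omega$, and let $W$ be any fixed graph, possibly empty, on a matching contained in $\Omega$. On input $Z\vee W$, the output of Algorithm 1 is within total variation distance
$$30\,m^2(q^2\ell)^{D+1}$$
of $(U\vee W^{(1)},\,V\vee W^{(2)})$, where $U,V\sim\mathrm{ER}(n,p)$ are independent.

The algorithm cannot tell the edges of $Z$ from those of $W$, and it copies both kinds into both graphs. The edges of $Z$ must nevertheless leave $A$ and $B$ independent. Within a block, the two images of such an edge are independent and uniform. The only trace of their common origin is that both graphs receive the same number of them. We erase this trace by adding negatively correlated numbers of extra edges.

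**Lemma 9.** Let $D\ge1$ be an integer, let $0<\mu\le1$ and $0\le\tau\le\mu^2/D^2$, and let $T\sim\mathrm{Poisson}(\tau)$. There is an explicit law for a pair $(X,X')\in\{0,\dots,D\}^2$, independent of $T$, such that $(T+X,\,T+X')$ is within total variation distance $30\mu^{D+1}$ of two independent $\mathrm{Poisson}(\mu)$ variables.

---

**Algorithm 1** Splitting one graph into two

**Input:** A graph $Y$ on $\Omega$.

1. For each edge $\{(i,u),(j,v)\}$ of $Y$ with $i\ne j$ and $u\ne v$, add $\{i,j\}$ to $A$ and $\{u,v\}$ to $B$.
2. Treat each block $(x,y)$ independently. If it has $Q$ elements, set $\mu=Q\ell$. Set $\tau=\nu Q^2$ if $x<y$, and $\tau=2\nu Q^2$ if $x=y$. Draw $(X,X')$ from Lemma 9. Add $X$ independent uniform elements of the block to $A$, and $X'$ such elements to $B$.
3. Add each vertex pair that lies in no block to $A$ with probability $p$, and independently to $B$ with probability $p$.

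**Output:** The graphs $A$ and $B$, with repeated edges merged.

---

The algorithm runs in polynomial time. Rounding its probabilities to polynomially many bits costs an exponentially small error, which we ignore.

The sharpness of Theorem 7 comes from the class size. We may take $q$ almost as large as $p^{-1/2}$, while $b$ is of order $p^2$. Then $Y$ has about $N^2b\approx n^2p$ edges, as many as $A$. The edge-counting thresholds of the two problems therefore coincide.

**Remark 10.** Keeping each edge of each graph independently with constant probability $t$ multiplies both densities by $t$ and the correlation by $t+o(1)$. Hence, for constants $r>1$ and $0<\varrho\le1-1/r$, the case $s=a$ of Theorem 7 also holds for core density $rp$ and correlation $\varrho+o(1)$.

## 3 Nearly identical cores

When $s<a$, the correlation is $1-n^{-(a-s)+o(1)}$, so almost every core edge is shared. The reduction still applies, although we do not prove that the resulting bound is sharp.

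**Theorem 11.** Assume (1) with $s<a<2/3$ and
$$\kappa<\frac{(2+a)s}{4a}.$$

i. If $\kappa<1/2$ and Conjecture 4 holds, then the model is hard.

ii. If Conjecture 5 holds, then the model is hard without the restriction $\kappa<1/2$.

If $\kappa<a/2$, then $n_c^2p\to0$. With high probability neither $U$ nor $V$ then has an edge inside the core, and the two cores are isomorphic induced subgraphs.

For example, take $a=0.6$, $\kappa=0.25$ and $s=0.24$. The two graphs share an induced subgraph on $n^{0.25}$ vertices, with average degree about $n^{0.01}$. Under Conjecture 4, they cannot be efficiently distinguished from independent random graphs. By the next section, the shared subgraph is easy to find once they are aligned.

## 4 Matching and identifying the core

The hardness above would say little if the core were unmatchable, or if it stayed hidden after alignment. The following proposition rules out both possibilities in the main cases. Part i uses the estimator that [Huang et al., 2024] analyze for equal densities. Part ii follows the idea of [Lyzinski and Sussman, 2017, Section 4], which ranks vertices by how well their aligned neighborhoods agree.

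**Proposition 12.** Assume (1). The following hold with probability $1-o(1)$.

i. If $s<2a$, then $S$ is the unique matching of size $n_c$ whose common graph has the most edges.

ii. Suppose that $\kappa-s>1/2-a$. Extend $S$ to a bijection $M_0$ by pairing the junk vertices uniformly at random. Then $S$ consists of the $n_c$ vertices of highest degree in the common graph of $M_0$.

At constant correlation, both parts and Theorem 7.ii apply whenever
$$\max(a,1/2)<\kappa<1/2+a/4 .$$
This interval is nonempty for every $0<a<2/3$. Both parts also apply throughout Theorem 11 when $a\ge1/2$.

## 5 Discussion

Under the stated conjectures, a core can be matchable, strongly correlated and easy to recognize after alignment, and still be invisible to every efficient algorithm. The analogy with single-graph planted problems suggested in [Lyzinski and Sussman, 2017] thus becomes a reduction, and for $s\ge a$ it gives the exact detection exponent.

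The results have several limitations. First, the reduction only adds edges, so the core is denser than the junk. We have not proved hardness for equal densities, where the edge count of a single graph carries no information and the threshold is presumably higher.

Second, the condition $q^2p\lesssim1$ leaves no room when $p$ is constant. We therefore do not settle the dense planted random subgraph conjecture of [Abram et al., 2023] beyond $\sqrt n$.

Third, our lower bound covers both detection and matching, but the upper bound in Theorem 7.i covers only detection. Matching may remain hard above $\kappa_*$.

Finally, cores larger than $\sqrt n$ require the partite conjecture. It is used only to guarantee that no two planted cells share a vertex. Obtaining that guarantee from Conjecture 4 would put Theorem 7 on the more standard hypothesis.

## A Proofs

We use two Chernoff bounds. If $X$ is a sum of independent Bernoulli variables, then
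$$\mathbb P(X\ge t)\le 2^{-t}\ \text{ for } t\ge 6\,\mathbb EX,\qquad \mathbb P(X\le \mathbb EX/2)\le e^{-\mathbb EX/8}. \tag{3}$$

### A.1 Proof of Theorem 8

*Proof of Lemma 9.* For integers $x,y\ge0$, define
$$w(x,y)=e^{\tau-2\mu}\sum_{j=0}^{\min(x,y)}\frac{(-\tau)^j\mu^{x+y-2j}}{j!\,(x-j)!\,(y-j)!}.$$
This signed measure has generating function
$$\sum_{x,y}w(x,y)z_1^xz_2^y=\exp\{\mu(z_1-1)+\mu(z_2-1)-\tau(z_1z_2-1)\}.$$
Hence $w$ has total mass 1, and its convolution with the law of $(T,T)$ is exactly $\mathrm{Poisson}(\mu)^{\otimes2}$.

Suppose that $x,y\le D$. The ratio of the absolute values of consecutive terms in the sum is
$$\frac{\tau(x-j)(y-j)}{(j+1)\mu^2}\le1 .$$
The sum alternates and starts with a positive term, so $w\ge0$ on the box $\{0,\dots,D\}^2$.

Replacing $-\tau$ by $\tau$ inside the sum shows that $|w|$ is at most $e^{2\tau}$ times the law of $(P+T,P'+T)$. Here $P$ and $P'$ are $\mathrm{Poisson}(\mu)$, and $P,P',T$ are independent. Since $\tau\le\mu\le1$, the mass $\eta$ of $|w|$ outside the box satisfies
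$$\eta\le 2e^2\,\mathbb P(P+T>D)\le 2e^2\frac{(2\mu)^{D+1}}{(D+1)!}\le30\mu^{D+1}.$$

Let $\tilde w$ be the restriction of $w$ to the box, normalized to a probability measure. The normalizing constant is positive and lies within $\eta$ of 1, so $\|\tilde w-w\|_1\le2\eta$. Convolution with a probability measure does not increase the $\ell_1$ norm. Taking $(X,X')\sim\tilde w$ therefore gives total variation error at most $\eta$. $\square$

*Proof of Theorem 8.* As in the reduction of [Hajek et al., 2015], we pass to edge counts in blocks.

First suppose that $W$ is empty. Realize $Z$ by placing independent $\mathrm{Poisson}(\nu)$ numbers of points on the pairs of cells and retaining the occupied pairs. Since repeated edges are merged, applying Step 1 to every point gives the same output as applying it to $Z$.

Fix a block $(x,y)$ with $Q$ elements, and let $e,f$ be two of its elements, possibly equal. We count the pairs of cells that send $e$ to $A$ and $f$ to $B$. If $x<y$, there is exactly one. If $x=y$, with $e=\{i,j\}$ and $f=\{u,v\}$, there are exactly two, namely $\{(i,u),(j,v)\}$ and $\{(i,v),(j,u)\}$.

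The block therefore receives $T\sim\mathrm{Poisson}(\tau)$ points, with $\tau$ as in Step 2. Given $T$, their images $(e,f)$ are independent and uniform over all $Q^2$ possibilities. In particular, the list of first images is conditionally independent of the list of second images.

After Step 2, and given $(T,X,X')$, the two graphs have thus received independent lists of independent uniform elements of the block. The lists have lengths $T+X$ and $T+X'$. We have $\mu\le q^2\ell\le1$ and $\tau\le2\nu Q^2=\mu^2/D^2$. By Lemma 9, at a total variation cost of $30(q^2\ell)^{D+1}$, we may replace the lengths by independent $\mathrm{Poisson}(Q\ell)$ variables.

Each element of the block is then hit an independent $\mathrm{Poisson}(\ell)$ number of times in each graph, and so is present with probability $1-e^{-\ell}=p$. There are at most $m^2$ blocks, they are independent, and Step 3 handles the remaining pairs exactly. This proves the theorem for empty $W$.

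For general $W$, Step 1 commutes with unions, and Steps 2 and 3 do not read the input. Since $W$ lies on a matching, Step 1 discards none of its edges. So the output on $Z\vee W$ is the output on $Z$ with $W^{(1)}$ and $W^{(2)}$ added. $\square$

### A.2 Proof of Theorem 7

Both hardness theorems follow from one lemma.

**Lemma 13.** Assume (1) and
$$2\kappa-s<1-\frac a2,\qquad \frac s\kappa>\frac{4a}{2+a}. \tag{4}$$
Then Conjecture 5 implies that the model is hard. If $\kappa<1/2$, so does Conjecture 4.

*Proof.* **Parameters.** Since $s<\kappa$, the first inequality in (4) gives $\kappa<1-a/2$. We can therefore choose $\beta\in(0,a/2)$ so close to $a/2$ that
$$\kappa+\beta<1,\qquad 2\kappa-s<1+\beta-a,\qquad \frac s\kappa>\frac{2a}{1+\beta}. \tag{5}$$
Set $q=\lceil n^\beta\rceil$ and $m=n_c\lfloor n/(n_cq)\rfloor$, so that $n/2\le mq\le n$ for large $n$. Fix $D$ with $(D+1)(a-2\beta)>2$. Then Theorem 8 applies and its error is $o(1)$.

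We reduce from $\mathrm{PDS}(N,n_c,b,\gamma)$ on $\Omega$, where $N=n^{1+\beta+o(1)}$ and $b=n^{-2a+o(1)}$. Its exponents are
$$\sigma=\frac{\kappa}{1+\beta},\qquad\alpha=\frac{2a}{1+\beta},\qquad g=\frac s\kappa .$$
By (5) and $s<\kappa$, they satisfy (2).

**The planted set is a matching.** In the non-partite version, each cell shares a coordinate with $2(q-1)$ other cells. The probability that $S$ is not a matching is at most
$$\binom{n_c}{2}\frac{2(q-1)}{N-1}\le\frac{2n_c^2}{n},$$
which is $o(1)$ if $\kappa<1/2$.

In the partite version, divide the classes into $n_c$ groups of $m/n_c$ classes, and identify each part with the cells of one group. The planted cells then belong to different classes, so $S$ is always a matching.

**Detection.** Run Algorithm 1 to obtain $(A,B)$. Relabel the two graphs by independent uniform permutations $\pi_1,\pi_2$, and call the result $(A',B')$. These permutations carry any fixed matching to a uniform one of the same size.

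By Theorem 8, an input from $\mathrm{ER}(N,b)$ yields the null model up to total variation $o(1)$. For a planted input, condition on $(S,W)$ and apply Theorem 8 again. The graphs $(A',B')$ and the relabeled $S$ then have the joint law of Definition 1 up to total variation $o(1)$. So any test for the core-junk model gives a test for the source problem with the same advantage, up to $o(1)$. This proves part i of Definition 2.

**Matching.** We turn a matching algorithm into a test. Run it on $(A',B')$, undo the two permutations, and retain only those output pairs that are cells. Call the resulting matching $M'$. With $L=3\log_2n$, accept if the common graph of $M'$ has a nonempty subgraph of minimum degree at least $2L$. This is checked in polynomial time by repeatedly deleting vertices of smaller degree.

Consider a null input. Up to an $o(1)$ error, $A$ and $B$ are independent $\mathrm{ER}(n,p)$ graphs, in which case $(A',B')$ is independent of $(\pi_1,\pi_2)$. Each output pair is then a cell with probability $N/n^2\le q/n$. Hence $\mathbb E|M'|\le q$, and $|M'|\le q\log n$ with probability $1-o(1)$.

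For a fixed matching of size $j\le q\log n$, the number of common edges is binomial with mean at most $j^2p^2=o(j)$. By (3), the probability that some such matching has at least $jL$ common edges is at most
$$\sum_{j\ge1}n^{2j}2^{-jL}=\sum_{j\ge1}n^{-j}=o(1).$$
The test therefore accepts with probability $o(1)$.

Now consider a planted input. Any fixed set of $\lceil\theta n_c\rceil$ elements of $S$ spans at least $\theta^2n_c\lambda/4$ edges of $W$ in expectation, for large $n$. By (3), all such sets span at least $\theta^2n_c\lambda/8$ edges, except with probability
$$2^{n_c}e^{-\theta^2n_c\lambda/32}=o(1).$$
Since $\lambda$ is a power of $n$, this is more than $2Ln_c$ edges. Deleting vertices of degree below $2L$ cannot remove them all.

All correctly matched core pairs are cells, and all edges of $W$ are common edges. Outside an event of probability $o(1)$, the test thus accepts whenever the algorithm finds $\theta n_c$ true pairs. Its advantage is at least the success probability of the algorithm minus $o(1)$. This proves part ii of Definition 2. $\square$

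*Proof of Theorem 7.* For part i, planting the core raises the expected number of edges of $A$ by
$$\Delta=\binom{n_c}{2}\gamma(1-p)=n^{2\kappa-s+o(1)}.$$
Under either model, the variance of that number is at most $n^2p+\Delta$. If $\kappa>\kappa_*$, then $\Delta^2/(n^2p+\Delta)\to\infty$, and Chebyshev's inequality gives the claim.

For part ii, $\kappa<\kappa_*$ is the first inequality in (4). Since $s\ge a$, it implies
$$2\kappa<s+1-\frac a2\le s+\frac sa\Big(1-\frac a2\Big)=\frac{(2+a)s}{2a},$$
which is the second. Lemma 13 completes the proof. $\square$

### A.3 Proof of Theorem 11

The hypothesis on $\kappa$ is the second inequality in (4). Since $s<a$, it implies
$$2\kappa-s<\frac sa\Big(1-\frac a2\Big)<1-\frac a2,$$
which is the first. Both parts now follow from Lemma 13. $\square$

### A.4 Proof of Proposition 12

Relabel the vertices so that $S=\{(i,i):i\le n_c\}$. The pairs $(A_e,B_e)$ are then independent over vertex pairs $e$.

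*Part i.* By (3), with probability $1-o(1)$ every vertex of $W$ has degree at least $\lambda/2$. Let $M$ be a matching of size $n_c$ with $|M\setminus S|=j\ge1$. Removing $S\setminus M$ from $S$ then loses at least $j\lambda/4$ common edges.

Adding $M\setminus S$ gains a sum of at most $jn_c$ terms of the form $A_eB_f$. The two factors are independent unless $e=f$ lies inside the core. As the term involves an element outside $S$, this requires two elements $(i,i')$ and $(i',i)$ of $M$ with $i\neq i'$. There are at most $j/2$ such terms. Every other term has mean at most $p_c^2$, and $p_c^2=o(\gamma)$ because $0<s<2a$.

Each vertex pair occurs at most once as an $e$ and at most once as an $f$. So each term shares a vertex pair with at most two others, and the remaining terms split into three families of mutually independent variables. Each family has total mean $o(j\lambda)$. By (3), its sum exceeds $j\lambda/20$ with probability at most $2^{-j\lambda/20}$.

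There are at most $n^{3j}$ choices of $M$, and
$$\sum_{j\ge1}3n^{3j}2^{-j\lambda/20}=o(1).$$
Hence, with probability $1-o(1)$, the gain is at most $3j\lambda/20+j/2<j\lambda/4$ for every $M\ne S$.

*Part ii.* Condition on $M_0$. Each degree in its common graph is a sum of independent Bernoulli variables. The mean is $(n-1)p^2$ for a junk pair. For a core pair it is larger by $(n_c-1)\gamma(1-p^2)=(1+o(1))\lambda$.

By Bernstein's inequality, with probability $1-o(1)$ all degrees are within
$$O\Big(\sqrt{(np^2+\lambda)\log n}+\log n\Big)$$
of their means. This is $o(\lambda)$, since $\kappa-s>\max(0,1/2-a)$. $\square$

### A.5 Proof of Proposition 6

Fix $g'\in(\alpha,g)$, and let $d=\lfloor N^\delta\rfloor$ for a small $\delta>0$. Let $\mathcal E$ be the event that every set of $h\le d$ edges of $W$ spans at least $g'h$ vertices. Then
$$\mathbb P(\mathcal E^c)\le\sum_{h=1}^d\sum_{v<g'h}K^vv^{2h}\gamma^h\le\sum_{h\ge1}h\,\big(d^2K^{g'}\gamma\big)^h .$$
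This is $o(1)$ for small $\delta$, because $K^{g'}\gamma=K^{g'-g+o(1)}$.

Under $\mathrm{ER}(N,b)$, the functions
$$\chi_F=\prod_{e\in F}\frac{Y_e-b}{\sqrt{b(1-b)}},$$
indexed by edge sets $F$, form an orthonormal basis. Suppose that $F$ has $1\le h\le d$ edges and spans $v$ vertices. Then
$$\mathbb E[\chi_F\mid S,W]=\Big(\frac{1-b}{b}\Big)^{h/2}\mathbf 1\{F\subset W\}.$$
In both versions of the model, any $v$ given vertices lie in $S$ with probability at most $(K/N)^v$. Therefore
$$0\le\mathbb E[\chi_F\mid\mathcal E]\le(1+o(1))\,(K/N)^v\gamma^hb^{-h/2}\,\mathbf 1\{v\ge g'h\}.$$
There are at most $N^v(2d)^{2h}$ such sets $F$, so
$$\sum_{1\le|F|\le d}\mathbb E[\chi_F\mid\mathcal E]^2\le(1+o(1))\sum_{h=1}^d\ \sum_{g'h\le v\le2h}(2d)^{2h}\Big(\frac{K^2}{N}\Big)^v\Big(\frac{\gamma^2}{b}\Big)^h .$$

The product of the last two factors is largest at an endpoint of the range of $v$. It is thus at most $r^h$, where
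$$r=\frac{\gamma^2}{b}\max\Big\{(K^2/N)^{g'},\,(K^2/N)^2\Big\}.$$
As powers of $N$, the two candidates for $r$ have exponents
$$(\alpha-g')+2\sigma(g'-g)\qquad\text{and}\qquad 2\sigma(2-g)-2+\alpha,$$
both negative by (2). For small $\delta$, the sum is therefore at most $(1+o(1))\sum_{h\ge1}2h(4d^2r)^h=o(1)$. Expanding $f$ in the basis and applying the Cauchy–Schwarz inequality completes the proof. $\square$
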